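# A Differentially Private Aggregate Load for Electric Vehicle Charging via Fleet Flexibility

Claude

*Autonomous unpublished manuscript*

***Abstract*— Joint differential privacy does not protect an electric vehicle (EV) user from an adversary who measures the aggregate load. We determine, up to polylogarithmic factors, how much flexibility a fleet needs for the load itself to be private, with no storage and with every charging specification met exactly. Flexibility is measured by the strength (partition connectivity) of the hypergraph of time slots available to the users. Consider $n$ users, $T$ slots, and demands of at most $E_{\max}$. If the strength is at least $(q+E_{\max}\sqrt{q+1}/\epsilon)\,\mathrm{polylog}(nT/\delta)$, a trusted mediator can modify any $(\epsilon,\delta)$-jointly private schedule in polynomial time so that the true load, together with the profiles of any $q$ colluding users, is $(O(\epsilon),O(\delta))$-differentially private apart from the total energy delivered. In the worst case, this threshold is optimal up to the polylogarithmic factor. With a rebate, the mechanism is also approximately truthful for users who cannot overstate their charging rates.**

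## I. Introduction

Coordinated charging of electric vehicles (EVs) relies on information about when each vehicle is plugged in and how much energy it needs. The same information shows when its owner is at home. Han, Topcu, and Pappas [12] point out that a trustworthy coordinator (the mediator) does not remove this risk. The aggregate load is public, and an adversary who collaborates with other users can decode one user's specifications from it. They give a charging mechanism that satisfies *joint differential privacy* [17] and use this property to bound the gain from misreporting. Jointly private mechanisms with small additive loss are also known for general separable convex programs [14], [15].

Joint differential privacy, however, does not address the public load. It limits what the profiles of the *other* users reveal about a user, whereas the load also contains that user's own profile. Nor can the mediator simply report a noisy total, as in private metering [1], when the adversary can measure the load or read it from prices. Any noise has to be physically consumed.

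Physical noise has been produced with batteries [2] and with controllable building loads [6]. The work closest to ours is that of Dvorkin et al. [7], who dispatch energy resources at random so that the power flows in a distribution grid hide the loads. There the resources that supply the noise are the same in adjacent databases. Muñoz Medina et al. [19] privately output a point that satisfies private linear constraints, assuming that some point is feasible for every database. Neither condition holds for a fleet of EVs. No load is feasible for all fleets, and the only source of noise is the users' flexibility, which is itself the information to be protected.

Contribution: We identify when a fleet can hide its own members. Call a fleet $\sigma$-strong if, for every partition of the time slots into $k$ parts, at least $\sigma(k-1)$ vehicles can move a unit of energy between parts. For coalitions of at most $q$ users and demands of at most $E_{\max}$, let

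$$\tau=q+\frac{E_{\max}\sqrt{q+1}}{\epsilon}. \tag{1}$$

There are three results.

1) Strength $O(\tau\log^7(nT/\delta))$ suffices (Theorem 12). Any jointly private mechanism can then be converted into one whose true load and coalition profiles are private, apart from the total energy. With high probability the conversion changes $O(\tau T\log^7(nT/\delta))$ profiles.
2) For integer data and $\delta\le\epsilon/10$, every pattern of availability needs strength $\Omega(1/\epsilon)$ in order to hide inflexible users. If each flexible vehicle has unit demand and two available slots, it needs strength $\Omega(\tau)$ (Theorem 13).
3) A private load, combined with a rebate, gives approximate truthfulness when users cannot overstate their rates (Theorem 14). The bound in [12], which uses no rebate, contains a term of at least twice the user's bill. That term does not appear here.

The main difficulty is that the noise must be routed through a private graph and must be correlated over long distances, yet its distribution must barely change when one user changes. To our knowledge, no earlier mechanism makes the physical load private when the flexibility is private as well. Our construction borrows Euler-tour trees [13], random priorities [20], strong components [3], and the divide-and-color model [11]. On a path, the noise is a randomized relative of the tree mechanism [5], [8]. Gaussian noise with graph-dependent covariance was used for privacy in [4].

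Paper organization: Section II defines load privacy and strength. Section III selects, under joint differential privacy, the vehicles that will carry the noise. Section IV constructs the noise and proves the main theorem. Section V gives the lower bounds and the result on truthfulness.

## II. EV charging with a public load

### A. Notation

The set of slots is $V=\{1,\ldots,T\}$, where $T\ge2$. We write $\mathbf 1_t$ for the $t$th unit vector and $x(S)=\sum_{t\in S}x(t)$. For a matrix $X$, we denote by $\|X\|_1$ the largest $\ell_1$-norm of a column, by $\|X\|_F$ the Frobenius norm, and by $|X|$ the sum of the absolute values of all entries. A weighted graph or multigraph is *$\kappa$-connected* if every cut has weight at least $\kappa$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/10$. We write $Y\approx_{\epsilon,\delta}Y'$ if

$$\mathbb P(Y\in\mathcal R)\le e^\epsilon\,\mathbb P(Y'\in\mathcal R)+\delta$$

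for all measurable $\mathcal R$, and likewise with $Y$ and $Y'$ exchanged. We use the Laplace mechanism, post-processing, and basic adaptive composition as stated in [9].

### B. Charging with a mediator

We use the model of [12]. User $i\in\{1,\ldots,n\}$ has a specification $\theta_i=(E_i,\bar r_i)$, which defines the nonempty set of profiles

$$\mathcal C_i=\{r_i\in\mathbb R^T:0\preceq r_i\preceq\bar r_i,\ r_i(V)=E_i\}.$$

Energy is measured in a public unit, and $E_i\le E_{\max}$ for a public $E_{\max}\ge1$. The tuple $\theta=(\theta_1,\ldots,\theta_n)$ is a *fleet*. A *mechanism* maps each fleet to a random schedule $r$ with $r_i\in\mathcal C_i$ for all $i$. The *load* is $x=\sum_ir_i$. Two fleets are *$i$-adjacent* if they differ only in $\theta_i$. Both $E_i$ and $\bar r_i$ may differ.

**Definition 1** (Joint differential privacy [17])**.** A mechanism $M$ is $(\epsilon,\delta)$-jointly private if $M_{-i}(\theta)\approx_{\epsilon,\delta}M_{-i}(\theta')$ for all $i$ and all $i$-adjacent $\theta,\theta'$. Here $M_{-i}$ denotes the outputs of the users other than $i$.

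### C. Load privacy and strength

Every mechanism has $x(V)=\sum_iE_i$, so the total energy cannot be hidden. We ask that the remaining $T-1$ degrees of freedom be private.

**Definition 2** (Load privacy)**.** The *view* of a set $Q$ of users is

$$\mathrm{View}_Q=\big(x(1),\ldots,x(T-1),(r_j)_{j\in Q}\big).$$

A mechanism is *$(\epsilon,\delta,q)$-load private at $\theta$* if $\mathrm{View}_Q(\theta)\approx_{\epsilon,\delta}\mathrm{View}_Q(\theta')$ for every $i$, every $\theta'$ that is $i$-adjacent to $\theta$, and every $Q\not\ni i$ with $|Q|\le q$.

The adversary may thus know all other users' specifications, in addition to the $q$ profiles that it sees. For changes that preserve $E_i$, the definition protects the entire load. One can also let slot $T$ be fictitious, with $\bar r_i(T)$ the amount of energy that user $i$ is willing to forgo. The entire physical load is then protected against arbitrary changes, including a user's absence.

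Define the *availability set* of user $i$ by

$$A_i=\{t:\bar r_i(t)\ge1\}\quad\text{if }1\le E_i\le\bar r_i(V)-1,$$

and $A_i=\emptyset$ otherwise. For integer data, either $A_i$ is the support of $\bar r_i$ or $\mathcal C_i$ is a single point. User $i$ *crosses* a partition of $V$ if $A_i$ meets at least two of its parts.

**Definition 3** (Strength)**.** The strength of a fleet is

$$\sigma(\theta)=\min_{\mathcal P}\frac{\#\{i:i\text{ crosses }\mathcal P\}}{|\mathcal P|-1},$$

where $\mathcal P$ ranges over the partitions of $V$ with at least two parts.

This is the partition connectivity [10] of the hypergraph $\{A_i\}$. Changing one user changes it by at most 1.

**Lemma 4.** *For distinct $u,v\in A_i$, there is a profile $r_i^0$, called the center, such that $r_i^0+f(\mathbf 1_u-\mathbf 1_v)\in\mathcal C_i$ whenever $|f|\le1/2$.*

Proof: Since $0\le E_i-1\le\bar r_i(V)-2$, there is $r'$ with $0\preceq r'\preceq\bar r_i-\mathbf 1_u-\mathbf 1_v$ and $r'(V)=E_i-1$. Choose it by filling the slots in order, and set $r_i^0=r'+(\mathbf 1_u+\mathbf 1_v)/2$. ■

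Perturbing fixed centers independently is not enough. Suppose that for each $t<T$ there are $m$ users with unit demand and $A_i=\{t,t+1\}$, so that $\sigma=m$. Under independent perturbations, the average of the $T-1$ proper prefix sums of $x$ has variance at most $m/(4(T-1))$. This average changes by $E_{\max}$ when an inflexible demand $E_{\max}$ moves from slot $T$ to slot 1. Independent noise therefore needs strength $\Omega(T)$.

## III. Recruiting vehicles via joint differential privacy

In this section, we ask some users (the *recruits*) to commit to one pair of slots each. The pairs must form a highly connected multigraph on $V$, and they must be chosen under joint differential privacy. We give the algorithm, analyze it in two lemmas, and state the result at the end of the section.

### A. Parameters and the recruiting algorithm

Let $K\ge200$ be an absolute constant, to be fixed in Lemma 11. With $\tau$ from (1), set

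$$\beta=\frac{\delta}{nT},\quad L=\lceil100\ln(1/\beta)\rceil,\quad N=\lceil KL^4\tau\rceil,$$

$$\kappa=8NL,\quad\Lambda=10\kappa L,\quad\sigma_0=20000\,NL^3. \tag{2}$$

Thus $\sigma_0=O(\tau L^7)$. We call an event *rare* if its probability is at most $\beta^{20}$. Each of $e^{-L/5}$, $2T^4e^{-L}$, and $(T+1)2^{-L}$ is at most $\beta^{20}$. Each result below excludes fewer than $\beta^{-10}$ rare events, which have total probability at most $\delta/10$.

**Proposition 5** (Karger and Stein [16])**.** *A $\gamma$-connected weighted graph on at most $T$ vertices, with $\gamma>0$, has at most $T^{2j}$ cuts of weight at most $j\gamma$, for every integer $j\ge1$.*

Consequently, if $\rho\gamma\ge L$, then

$$\sum_{\text{cuts}}e^{-\rho\cdot\mathrm{weight}}\le\sum_{j\ge1}T^{2j+2}e^{-jL}\le2T^4e^{-L}. \tag{3}$$

---

**Algorithm 1** Jointly private recruiting.

**Input**: A fleet $\theta$.

**Output**: A pair $e_j\subseteq A_j$ for each recruit $j$.

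Let $\mathcal P$ be the partition of $V$ into singletons. While $|\mathcal P|>1$, for at most $L$ phases, repeat:

1) Declare every part open. Each user $j$ who crosses $\mathcal P$ makes an offer $y_{jS}=2^{-L}/L$ to each part $S$ that meets $A_j$.
2) Do the following $L$ times. For each part $S$, record $\sum_jy_{jS}$ plus Laplace noise of scale $4L/\epsilon$, and close $S$ if this value is at least $2\Lambda$. Then every user whose offers sum to at most $1/(2L)$ doubles his offers to the open parts.
3) For each offer, user $j$ places weight $y_{jS}$ on the lexicographically first pair in $A_j$ with exactly one slot in $S$. Let $H$ be the graph of this phase's weights, with each part contracted to a vertex.
4) Record $L$ independent colorings of $H$. For each one, keep every edge of weight $w$ independently with probability $1-e^{-w/\kappa}$, and color each resulting component with an independent fair bit. Merge the parts that agree in all $L$ colorings.

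Finally, each user independently chooses at most one pair. The probability of a pair is the total weight that he has placed on it.

---

A user's offers in one phase never sum to more than $1/L$, so the final step is well defined.

### B. Privacy and connectivity of the recruits

**Lemma 6.** *Algorithm 1 is $(\epsilon,0)$-jointly private.*

Proof: Given the values recorded so far, a user's offers depend only on his own specification. The vector of sums in step 2 therefore has $\ell_1$-sensitivity at most $2/L$. Each of the at most $L^2$ noisy vectors is $\epsilon/(2L^2)$-differentially private.

Next, a coloring $\chi$ has probability

$$\mathbb E\big[2^{-k}\,\mathbb I\{\chi\text{ is constant on each component}\}\big],$$

where $k$ is the number of components. The kept edges can be generated as a union of independent samples, one for each user's weights. Start from the graph without user $i$, and add his weights, which total at most $1/L$. Let $Y$ be the number of his edges that are kept. These edges reduce $k$ by at most $Y$ and cannot increase the indicator. Hence the probability of $\chi$ is multiplied by a factor between

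$$\mathbb P(Y=0)\ge e^{-1/(\kappa L)}\quad\text{and}\quad\mathbb E\,2^Y\le e^{1/(\kappa L)}.$$

Each of the at most $L^2$ colorings is thus $2/(\kappa L)$-differentially private.

By composition, the whole record is differentially private with parameter $\epsilon/2+2L/\kappa\le\epsilon$. The choices of the users other than $i$ are a randomized function of the record and $\theta_{-i}$, which proves the claim. This last step is the billboard argument of [14]. ■

**Lemma 7.** *Suppose $\sigma(\theta)\ge\sigma_0-1$, and consider a phase that starts with $p\ge2$ parts. Outside rare events:*

1) *the total weight placed is at most $6\Lambda p$;*
2) *the phase ends with at most $3p/5$ parts;*
3) *two parts separated by a cut of $H$ of weight less than $\kappa$ are not merged.*

Proof: It is rare for a Laplace variable to exceed $\Lambda$ in absolute value. If none does, every closed part has received at least $\Lambda$. Offers to a part are doubled only when their sum is below $3\Lambda$, and their initial sum is at most 1. No part therefore receives more than $6\Lambda$, which gives claim 1.

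Suppose that $m\ge1$ parts remain open. Consider the partition that keeps $\min(m,p-1)\ge m/2$ of them and merges all other parts. By Definition 3, at least $\sigma(\theta)m/2$ users cross $\mathcal P$ and meet an open part. Each of them ends with offers summing to more than $1/(2L)$. Otherwise he would have doubled an offer $L$ times, bringing it to $1/L$. It follows that

$$\frac{\sigma(\theta)\,m}{4L}\le6\Lambda p.$$

Since $\sigma_0-1\ge240\Lambda L$, we obtain $m\le p/10$.

For the analysis, divide $H$ into pieces as in [3]: while the graph induced on some piece has a cut of weight less than $\kappa L$, split the piece along it. There are fewer than $p$ splits, so the weight between pieces is at most $\kappa Lp=\Lambda p/10$. If a closed part is a piece by itself, all offers made to it lie between pieces. There are therefore at most $p/10$ such parts. Counting the open parts too, at most $p/5$ pieces are single vertices, so there are at most $3p/5$ pieces.

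Every other piece is $\kappa L$-connected. By (3) with $\rho=1/\kappa$, it is rare for such a piece to be disconnected in a given sample in step 4. Each piece is then merged into one part, which gives claim 2.

Finally, a cut of weight less than $\kappa$ has no kept edge with probability at least $1/e$. Two parts on opposite sides then get different colors with probability $1/2$. They agree in all $L$ colorings with probability at most $(1-1/(2e))^L\le e^{-L/5}$. Excluding this rare event for each such pair of parts gives claim 3. ■

**Theorem 8** (Recruiting)**.** *If $\sigma(\theta)\ge\sigma_0-1$, then with probability at least $1-\delta/10$, Algorithm 1 selects at most $\sigma_0T$ recruits, and their pairs form a $4NL$-connected multigraph on $V$.*

Proof: Apply Lemma 7 to every phase. The algorithm ends with a single part, and the total weight placed is at most $6\Lambda T\sum_{k\ge0}(3/5)^k=15\Lambda T$.

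Suppose that some cut of $V$ has total weight less than $\kappa$. It splits no part of the initial partition. By claim 3 and induction, it splits no part of any later partition. This is impossible, since the last partition is $\{V\}$. Hence the total weights form a $\kappa$-connected graph.

The number of chosen pairs across a cut of weight $w$ is a sum of independent indicators with mean $w$. It is below $w/2$ with probability at most $e^{-w/8}$. By (3) with $\rho=1/8$, it is rare for this to happen for any cut. It is also rare for the number of recruits to exceed $30\Lambda T\le\sigma_0T$. ■

## IV. A load private charging mechanism

This section routes noise through the recruits. We first describe the routing and bound the effect of one user on it. We then show that the adversary can hardly tell whether that user is present at all, which leads to the main theorem.

### A. Routing noise along tours

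Let $G$ be the multigraph of the recruits' pairs. Orient $e_j$ from its earlier slot $u_j$ to its later slot $v_j$, and let $b_j=\mathbf 1_{u_j}-\mathbf 1_{v_j}$.

We define the *tour* of a spanning tree $F$ of $G$ on the set of *ports* $V\times\mathbb Z_{n+1}$. The successor of port $(t,j)$ is $(t',j+1)$. Here $t'$ is the other end of $e_j$ if $e_j\in F$ and $t\in e_j$, and $t'=t$ otherwise. With no edges, this rule gives $T$ cycles, and adding the edges of $F$ one at a time merges two cycles at each step. The tour is therefore a single cycle that traverses each edge of $F$ once in each direction. We call $(t,0)$ the *marker* of slot $t$.

Give the slots independent uniform *priorities* in $[0,1]$. The slot with the highest priority is the *root*. For any other slot $t$, its *link* is the stretch of the tour from its marker to the next marker of higher priority. The slot of that marker is the *parent* of $t$.

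Let $\Gamma_F$ be the matrix with a row for each recruit and a column for each non-root slot. Its $(j,t)$ entry is the net number of times that the link of $t$ traverses $e_j$ from $u_j$ to $v_j$. The entries lie in $\{-1,0,1\}$, and

$$\sum_j\Gamma_F(j,t)\,b_j=\mathbf 1_t-\mathbf 1_{\mathrm{parent}(t)}. \tag{4}$$

Algorithm 2 combines many such trees. All of them share the same priorities and the same noise vector $\xi$.

---

**Algorithm 2** Load private EV charging mechanism.

**Input**: A fleet $\theta$, a mechanism $M$, and $\epsilon,\delta,q,E_{\max}$.

**Output**: A schedule $r$.

If $N>n$, return $M(\theta)$. Otherwise:

1) Run $M$ and Algorithm 1 independently. Let $r_j^0$ be the center from Lemma 4 if $j$ is a recruit, and $M_j(\theta)$ otherwise.
2) Draw $N^3$ independent *samples* of $G$, each containing every edge independently with probability $1/N$. If some sample does not connect $V$, return $r^0$. Otherwise let $F_k$ be the minimum spanning tree of sample $k$, where $e_j$ has length $j$.
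3) Draw the priorities and set $\Gamma=N^{-2}\sum_{k=1}^{N^3}\Gamma_{F_k}$.
4) Draw independent standard Gaussian vectors $\xi$, indexed by the non-root slots, and $z$, indexed by the recruits. Set
$$f=s(\Gamma\xi+z),\qquad s=\frac1{10L^2},$$
and clip each $f_j$ to $[-1/2,1/2]$.
5) Return $r_j=r_j^0+f_jb_j$ for the recruits, and $r_j=r_j^0$ for everyone else.

---

By Lemma 4, the output meets every specification for every fleet.

Fix a user $i$, and let $G^-$ be $G$ without his edge, if he has one. The *reduced run* performs steps 2–5 on $G^-$ and omits user $i$ from the load. We couple it to the actual run by using the same samples (less $e_i$), priorities, and Gaussian variables. Its quantities carry a superscript $-$, and we pad $\Gamma^-$ with a zero row where needed.

Let $B$ be the matrix with columns $b_j$, with the row of the root deleted. For non-root slots $u$ and $t$, let $P(u,t)$ be the fraction of the trees in which $u$ is the parent of $t$. By (4),

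$$B\Gamma=N(I-P),\qquad B\Gamma^-=N(I-P^-). \tag{5}$$

**Lemma 9.** *Suppose that $G^-$ is $NL$-connected. Outside rare events, all samples in both runs connect $V$, and:*

1) *the entries of $\Gamma$ and $\Gamma^-$ have absolute value at most $2$, and their rows have $\ell_1$-norm at most $4L$;*
2) *$|B(\Gamma-\Gamma^-)|\le16L$;*
3) *each row $j\ne i$ of $\Gamma-\Gamma^-$ has $\ell_1$-norm at most $8L/N$;*
4) *$\|(I-P^-)^{-1}\|_1\le L$.*

Proof: The hypothesis implies $N\le n$. By (3) with $\rho=1/N$, it is rare for a sample of $G^-$ to be disconnected. By Chernoff bounds, it is rare for an edge to lie in more than $2N^2$ samples, or for two given edges to lie together in more than $2N$ samples. Fix samples for which none of this occurs.

An entry of a sequence is a *running maximum* if it exceeds all earlier entries. Among $T$ independent uniform variables, the number $R$ of running maxima is a sum of independent indicators with means $1,1/2,\ldots,1/T$. Hence

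$$\mathbb E\,2^R=T+1, \tag{6}$$

and the event $R>L$ is rare.

Suppose that a link uses a given step of a tour. Then its starting slot is a running maximum when the markers are read backward from that step. A tour has only $T$ different backward readings. So, outside rare events, each step of each tour is used by at most $L$ links, and each row of each $\Gamma_{F_k}$ and $\Gamma_{F_k^-}$ has $\ell_1$-norm at most $2L$. Claim 1 follows because an edge lies in at most $2N^2$ trees.

If sample $k$ does not contain $e_i$, then $F_k=F_k^-$. If it does, the two trees differ by at most one exchange of edges, so their successor rules differ on at most four ports. A link of $F_k^-$ that takes no step from these ports is unchanged in $F_k$. At most $4L$ slots therefore change their parent. By (4),

$$|B(\Gamma-\Gamma^-)|\le N^{-2}\cdot2N^2\cdot4L\cdot2=16L.$$

Only samples containing both $e_i$ and $e_j$ contribute to row $j$ of $\Gamma-\Gamma^-$. That row thus has $\ell_1$-norm at most $N^{-2}\cdot2N\cdot4L$. This proves claims 2 and 3.

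For claim 4, note that $P^-$ is nilpotent, since parents have higher priority than their children. Consider a walk from slot $t$ that repeatedly picks a uniform index $k$ and moves to its parent in $F_k^-$, until it reaches the root. Given the priorities, its expected number of moves is

$$\ell_t=\sum_{m\ge0}\|(P^-)^m\mathbf 1_t\|_1=\|(I-P^-)^{-1}\mathbf 1_t\|_1.$$

Now fix the sequence of indices instead, and reveal each priority when the walk first meets the corresponding marker. The current slot always has the highest priority revealed so far, and a move ends exactly when a newly revealed priority exceeds it. The next slot to be revealed is determined by the past, so the revealed priorities are independent and uniform. The number of moves is therefore at most a variable distributed as $R$. By (6) and Jensen's inequality, $\mathbb E\,2^{\ell_t}\le T+1$. The event $\ell_t>L$ is thus rare for each $t$. ■

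### B. The noise hides each user

The next lemma is a standard comparison of Gaussian distributions.

**Lemma 10.** *There is an absolute constant $K_0\ge1$ with the following property. If $g$ is a standard Gaussian vector and $\|d\|_2,\|X\|_F\le\epsilon/(K_0L)$, then $g\approx_{\epsilon,\delta}d+(I+X)g$.*

Proof: Let $\alpha=\epsilon/(K_0L)$. Take the two distributions in either order. An invertible affine map turns the first into $\mathcal N(0,I)$ and the second into $\mathcal N(m,\mathrm{diag}(a))$, where $\sum_km_k^2$ and $\sum_k(a_k-1)^2$ are $O(\alpha^2)$. The logarithm of the ratio of their densities at $y$ is

$$\frac12\sum_k\Big(\frac1{a_k}-1\Big)(y_k^2-1)-\sum_k\frac{m_ky_k}{a_k}+\frac12\sum_k\Big(\ln a_k+\frac{1+m_k^2}{a_k}-1\Big).$$

The last sum is $O(\alpha^2)$. For $y\sim\mathcal N(0,I)$, Bernstein's inequality bounds the first two sums by $O(\alpha\ln(1/\delta))$, except with probability $\delta$. The total is then at most $\epsilon$ if $K_0$ is large enough. ■

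**Lemma 11.** *Let $K=200K_0$. Fix the result of step 1 of Algorithm 2, and suppose that $G^-$ is $NL$-connected. If $i\notin Q$ and $|Q|\le q$, then $\mathrm{View}_Q\approx_{\epsilon,2\delta}\mathrm{View}_Q^-$.*

Proof: Members of $Q$ who are not recruits have the same fixed profiles in both runs, so we may assume that all members are recruits.

It is rare for a coordinate of $\xi$ or $z$ to exceed $L$ in absolute value. If none does and the conclusions of Lemma 9 hold, then $|f_j|\le s(4L+1)L\le1/2$ in both runs, and clipping has no effect. We therefore analyze the runs without clipping. Condition on the samples, the priorities, and $(z_j)_{j\notin Q}$. Assume that the conclusions of Lemma 9 hold and that $|z_i|\le L$ if $i$ is a recruit.

Define

$$y=\sum_{j\notin Q}(r_j-E_j\mathbf 1_T),$$

with user $i$ omitted in the reduced run. The coordinates of $y$ sum to zero, so we may delete the root coordinate without losing information. The view is the same function of $(y,f_Q)$ in both runs, and it suffices to compare these pairs.

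Let $g=(\xi,z_Q)$. Write $B_Q$ and $\Gamma_Q$ for the columns of $B$ and the rows of $\Gamma$ indexed by $Q$. Then

$$\begin{pmatrix}y\\f_Q\end{pmatrix}=\begin{pmatrix}m\\0\end{pmatrix}+s\,\Phi g,\qquad\Phi=\begin{pmatrix}D&0\\\Gamma_Q&I\end{pmatrix},\qquad D=B\Gamma-B_Q\Gamma_Q,$$

for a fixed vector $m$. The same formula holds in the reduced run with $m^-$ and $\Phi^-$. The difference $m-m^-$ consists of $r_i^0-E_i\mathbf 1_T$, plus $sz_ib_i$ if $i$ is a recruit. Thus

$$\|m-m^-\|_1\le2E_{\max}+1\le3E_{\max}. \tag{7}$$

We first bound the inverse of $\Phi^-$. By (5) and claim 4 of Lemma 9, we have $\|(B\Gamma^-)^{-1}\|_1\le L/N$. Claim 1 gives $\|B_Q\Gamma_Q^-\|_1\le4q\le N/(2L)$. A Neumann series then shows that $D^-$ is invertible, with $\|(D^-)^{-1}\|_1\le2L/N$. Claim 1 also gives $\|\Gamma_Q^-a\|_2\le2\sqrt q\,\|a\|_1$ for every vector $a$. Solving the block triangular system, we obtain

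$$\Big\|(\Phi^-)^{-1}\begin{pmatrix}u\\v\end{pmatrix}\Big\|_2\le\|v\|_2+(1+2\sqrt q)\frac{2L}N\|u\|_1\le\|v\|_2+\frac{6L\sqrt{q+1}}N\|u\|_1. \tag{8}$$

Apply to both runs the invertible affine map that sends $(y^-,f_Q^-)$ to $g$. It sends $(y,f_Q)$ to $d+(I+X)g$, where

$$d=\frac1s(\Phi^-)^{-1}\begin{pmatrix}m-m^-\\0\end{pmatrix},\qquad X=(\Phi^-)^{-1}(\Phi-\Phi^-).$$

By (7) and (8),

$$\|d\|_2\le\frac{180L^3E_{\max}\sqrt{q+1}}N.$$

Claims 2 and 3 give $|D-D^-|\le16L+16qL/N\le32L$ and $\|\Gamma_Q-\Gamma_Q^-\|_F\le8L\sqrt q/N$. Applying (8) column by column yields

$$\|X\|_F\le\frac{8L\sqrt q}N+\frac{192L^2\sqrt{q+1}}N\le\frac{200L^2\sqrt{q+1}}N.$$

Since $N\ge200K_0L^4E_{\max}\sqrt{q+1}/\epsilon$, both bounds are at most $\epsilon/(K_0L)$. Lemma 10 shows that the conditional views without clipping are $(\epsilon,\delta)$-indistinguishable.

Removing the conditioning adds at most $\delta/10$ to the additive term. Restoring the clipping and the early return in step 2 changes each distribution by at most $\delta/10$ in total variation, which adds at most $(1+e^\epsilon)\delta/10$. The total is below $2\delta$. ■

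We can now prove the main result.

**Theorem 12** (Load privacy)**.** *Let $M$ be an $(\epsilon,\delta)$-jointly private mechanism. Algorithm 2 makes one call to $M$, otherwise runs in polynomial time in the real-arithmetic model, and meets every specification exactly. At every fleet $\theta$ with*

$$\sigma(\theta)\ge\sigma_0=O\Big(\Big(q+\frac{E_{\max}\sqrt{q+1}}\epsilon\Big)\log^7\frac{nT}\delta\Big),$$

*it is $(4\epsilon,70\delta,q)$-load private. At every such fleet, with probability at least $1-\delta$, all but at most $\sigma_0T$ users keep the profiles assigned by $M$.*

Proof: Feasibility follows from Lemma 4. The running time is polynomial because steps 1–5 are performed only when $N\le n$. This inequality holds whenever $\sigma(\theta)\ge\sigma_0$, since $\sigma(\theta)\le n$. The bound on changed profiles follows from Theorem 8.

For privacy, let $\theta'$ be $i$-adjacent to $\theta$, and fix $Q$. Both fleets have strength at least $\sigma_0-1$. By Theorem 8, under either fleet $G^-$ is $NL$-connected except with probability $\delta/10$. Averaging Lemma 11 over step 1 gives

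$$\mathrm{View}_Q(\theta)\approx_{\epsilon,3\delta}\mathrm{View}_Q^-(\theta),\qquad\mathrm{View}_Q(\theta')\approx_{\epsilon,3\delta}\mathrm{View}_Q^-(\theta').$$

The reduced run uses only $\theta_{-i}$, $M_{-i}$, and the pairs of the users other than $i$. By Lemma 6, composition, and post-processing,

$$\mathrm{View}_Q^-(\theta)\approx_{2\epsilon,\delta}\mathrm{View}_Q^-(\theta').$$

Chaining the three relations gives the multiplicative factor $e^{4\epsilon}$ and the additive term $(3+e^\epsilon+3e^{3\epsilon})\delta\le70\delta$. ■

Suppose that the mediator's objective $U(x)$ is $L_U$-Lipschitz in the $\ell_1$-norm on feasible loads. Under the hypotheses of Theorem 12, with probability at least $1-\delta$, the cost of Algorithm 2 exceeds that of $M$ by at most $2L_UE_{\max}\sigma_0T$. No convexity is needed. If $M$ is jointly private only for changes in $E_i$, as in [12], the same proof gives load privacy for those changes.

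## V. Lower bounds and truthfulness

### A. Tradeoffs between flexibility and privacy

We now show that the strength condition cannot be avoided. A *probe* is a user who must draw exactly $E_{\max}$ in one given slot. Probes have empty availability sets, so adding or moving them does not affect the strength. The first claim below adapts the one-sided argument of [19].

**Theorem 13** (Necessity of strength)**.** *Let $\delta\le\epsilon/10$ and $h=\lfloor1/\epsilon\rfloor$. Let $\theta$ be any fleet with integer data that includes $h$ probes in slot $T$. Let $E_0\in[1,E_{\max}]$ bound the demands of the users with $|A_j|\ge2$. Suppose that a mechanism is $(\epsilon,\delta,q)$-load private at $\theta$ and at every fleet obtained by moving these probes. Then:*

1) *$\sigma(\theta)\ge E_{\max}/(4\epsilon E_0)\ge1/(4\epsilon)$;*
2) *every partition of $V$ into two parts is crossed by at least $\max\{q,\ \sqrt q\,E_{\max}/(5\epsilon E_0)\}$ users;*
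3) *if $E_0=1$ and $|A_j|\le2$ for all $j$, then $\sigma(\theta)\ge\tau/16$.*

Proof: Fix a partition $\mathcal P$ and a part $S$ that does not contain $T$. Let $J$ be the set of users who cross $\mathcal P$. Since the data are integers, each user outside $J$ draws the same energy in $S$ under all his feasible profiles. Let $Y_S$ be $x(S)$ minus the sum of these amounts for the fleet $\theta$. This is a function of the view.

Let $\theta^S$ be obtained by moving the $h$ probes into $S$. Then $Y_S=\sum_{j\in J}r_j(S)$ under $\theta$, and $Y_S=hE_{\max}+\sum_{j\in J}r_j(S)$ under $\theta^S$. Apply load privacy $h$ times. For every $Q\subseteq J$ with $|Q|\le q$ and every event $\mathcal R$ about its view, we get

$$\mathbb P_\theta(\mathcal R)\le e\,\mathbb P_{\theta^S}(\mathcal R)+e/10. \tag{9}$$

The event $Y_S<hE_{\max}$ is impossible under $\theta^S$, so its probability under $\theta$ is below $1/2$. Since $Y_S\ge0$ and $h\ge1/(2\epsilon)$,

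$$\mathbb E_\theta Y_S\ge\frac{E_{\max}}{4\epsilon}. \tag{10}$$

Summing over the $|\mathcal P|-1$ parts that do not contain $T$ gives $|J|E_0\ge(|\mathcal P|-1)E_{\max}/(4\epsilon)$. This proves claim 1.

For claim 2, let $\mathcal P=\{S,V\setminus S\}$ and $q\ge1$. If $|J|\le q$, the coalition $J$ distinguishes $\theta$ from $\theta^S$ with certainty, contradicting (9). Hence $|J|>q$. Draw $j_1,\ldots,j_q$ independently and uniformly from $J$, and let this coalition compute

$$\hat Y=Y_S-\frac{|J|}q\sum_{k=1}^qr_{j_k}(S).$$

Given the schedule, $\hat Y$ has mean $0$ under $\theta$ and mean $hE_{\max}$ under $\theta^S$. Its variance is at most $|J|^2E_0^2/(4q)$. By Chebyshev's inequality, comparing $\hat Y$ with $hE_{\max}/2$ identifies the fleet except with probability at most

$$\gamma=\frac{|J|^2E_0^2}{qh^2E_{\max}^2}.$$

Averaging (9) over the coalition gives $1-\gamma\le e\gamma+e/10$, so $\gamma\ge0.16$. Therefore $|J|\ge0.4\sqrt q\,hE_{\max}/E_0$, which proves claim 2.

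For claim 3, take a partition that attains $\sigma(\theta)$. Each crossing user meets exactly two parts, so some part $S$ meets at most $2\sigma(\theta)$ crossing users. Claim 2 for $\{S,V\setminus S\}$ gives $q\le2\sigma(\theta)$ and $\sqrt q\,E_{\max}/\epsilon\le10\sigma(\theta)$. Claim 1 gives $E_{\max}/\epsilon\le4\sigma(\theta)$. Adding these inequalities yields $\tau\le16\sigma(\theta)$. ■

For integer data and constant $q$ and $E_{\max}$, Theorems 12 and 13 thus match up to the polylogarithmic factor for every pattern of availability. For the fleets in claim 3, they match for all $q$, $E_{\max}$, and $\epsilon$.

For $q=0$, the number of changed profiles is nearly optimal as well. Let every user other than the probes have unit demand and unit rate limits in all slots. Let $M$ charge each user as late as possible, which is $(0,0)$-jointly private and puts the whole load in slot $T$. Apply (10) to the partition into singletons. Any mechanism as in Theorem 13 must then change at least $(T-1)E_{\max}/(4\epsilon)$ profiles in expectation, however strong the fleet is.

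### B. Load privacy induces truthfulness

In [12], the price vector is $p=\mu x+\bar p$, with $\mu>0$ and $\bar p\succeq0$. A user who is assigned $r_i$ and consumes $r_i'$ pays

$$\big(p+\mu(r_i'-r_i)\big)^{\!\top}r_i'+\lambda\|r_i'-r_i\|_2^2. \tag{11}$$

The bill of a user who follows his assignment is at most $c_{\max}=\mu nE_{\max}^2+E_{\max}\|\bar p\|_\infty$.

A recruit may be asked to charge at expensive times, so we add a *rebate*, funded by the mediator. A user who follows his assignment pays only $\min_{r\in\hat{\mathcal C}_i}p^\top r$, where $\hat{\mathcal C}_i$ is the set that he reported. A user who deviates pays (11). Truthfulness then follows from the argument for private prices in [15], [18], applied here to the prices that the physical load produces.

**Theorem 14** (Approximate truthfulness)**.** *Suppose that a mechanism is $(\epsilon,\delta,0)$-load private at the true fleet, that the rebate is used, and that all users other than $i$ report truthfully and follow their assignments. User $i$ may report any feasible specification whose rate limits do not exceed $\bar r_i$, and may then consume any profile in $\mathcal C_i$. For every $\lambda\ge0$, he can lower his expected payment, relative to truthful behavior, by at most*

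$$\eta=(\epsilon+\delta)c_{\max}+2\mu E_{\max}^2.$$

Proof: Let $\varphi(p)=\min_{r\in\mathcal C_i}p^\top r$. Under truthful behavior, user $i$ pays $\varphi(p)$.

Consider any other behavior. He can follow his assignment only if he reported his true demand. In that case $\hat{\mathcal C}_i\subseteq\mathcal C_i$, and he pays at least $\varphi(p)$. If he deviates, (11) is at least $p^\top r_i'-\mu r_i^\top r_i'\ge\varphi(p)-\mu E_{\max}^2$.

Let $\tilde x$ agree with $x$ in the first $T-1$ slots and have the true total $\sum_jE_j$. Let $\psi$ be $\varphi(\mu\tilde x+\bar p)$ clipped to $[0,c_{\max}]$. This is a function of $\mathrm{View}_\emptyset$. Under the true report, $\psi=\varphi(p)$. Under any report, $\|\tilde x-x\|_\infty\le E_{\max}$, so $\psi\le\varphi(p)+\mu E_{\max}^2$. The user therefore always pays at least $\psi-2\mu E_{\max}^2$.

The views under the true and false reports are within total variation distance $1-e^{-\epsilon}+\delta\le\epsilon+\delta$. Hence $\mathbb E\psi$ changes by at most $(\epsilon+\delta)c_{\max}$. ■

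## VI. Conclusions and future work

A sufficiently strong fleet can make its own physical load differentially private, apart from the total energy, while meeting every specification exactly. Against $q$ colluding users, the worst-case strength required is $q+E_{\max}\sqrt{q+1}/\epsilon$, up to polylogarithmic factors. The mechanism can be applied on top of any jointly private scheduler. With a rebate, it is also approximately truthful for users who cannot overstate their rates.

The guarantees have limits. The constants and logarithmic exponents have not been optimized and are too large for direct use. The coalition is chosen before the schedule is drawn, and the users are assumed to follow their assignments. We do not claim that Algorithm 2 remains jointly private against all $n-1$ other users.

Two questions seem natural for future work. One is the exact dependence of the threshold on $T$. The other is whether a similar threshold holds when vehicles arrive online and the load in each slot must be fixed before later specifications are known.
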